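# A sublogarithmic approximation for metric robust location transportation problems with soft capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-stage robust location transportation problem, sources are opened and stocked in advance, after which at most $\Gamma$ demands deviate from their nominal values. We study this problem with metric transportation costs. We give a randomized polynomial algorithm with approximation ratio $O((\log\Gamma)^{3/4}\log\log\Gamma)$ when the capacities are soft (a source may be opened several times) or not binding. With hard capacities, the same ratio holds if they may be exceeded by a constant factor. The best published ratio that we know of is $O(\log\Gamma/\log\log\Gamma)$, for unit demands and linear stocking costs. The main step is a semidefinite relaxation of the recourse problem, rounded by a random walk followed by a Gaussian threshold. Under the Small-Set Expansion Hypothesis, no constant ratio is achievable.

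*Keywords:* Robust optimization; Location transportation problem; Budget of uncertainty; Approximation algorithm; Semidefinite programming

## 1. Introduction

Robust optimization evaluates a decision by its worst outcome over an uncertainty set. In the model of Bertsimas and Sim [8], this set is controlled by a budget $\Gamma$, the number of parameters allowed to deviate together. In a 2-stage problem, some decisions are postponed until the parameters are known. Evaluating a first stage decision then becomes an optimization problem of its own, the *recourse problem*.

Two families of methods have been applied to location and transportation. The first is exact. Following Atamtürk and Zhang [4], it includes the cutting plane method of Gabrel et al. [14] and the column-and-constraint generation of Zeng and Zhao [24]. These methods solve an NP-hard problem at each iteration, and the experiments of [14] identify it as the main obstacle. The second family restricts the second stage to simple decision rules [7,2]. It is more tractable, but one has to ask how much the restriction costs.

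The known answers are essentially logarithmic. For covering problems with a budget of uncertainty, affine rules achieve the ratio $O(\log n/\log\log n)$ [11], which matches a conditional lower bound [13]. Closest to our subject, El Housni, Goyal and Shmoys [12] consider metric costs, at most $\Gamma$ unit demands and integer stocks bought at linear prices. They prove that a static fractional assignment gives the ratio $O(\log\Gamma/\log\log\Gamma)$. To our knowledge, no better ratio has been published for that problem.

Our objective is to show that, for metric costs, the logarithm is not the true limit. We obtain the ratio $O((\log\Gamma)^{3/4}\log\log\Gamma)$ by a randomized algorithm, with fixed costs and arbitrary nominal demands and deviations. This is a true approximation for soft or non-binding capacities, and in particular for the problem of [12]. For the hard capacities of [14], the solution may exceed them by a constant factor. We also rule out every constant ratio under the Small-Set Expansion Hypothesis [21].

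The recourse problem leads to a search for a set of customers with little stock in its neighborhood. Ball growing [5] loses a factor $\log\Gamma$ in the radius of this neighborhood. Gaussian rounding of a semidefinite program [9,22,6] loses the square root of a product of two logarithms, which is no better here. We first use a random walk to reduce one of these logarithms to its square root. The analysis of the walk follows Arora, Barak and Steurer [3], whose argument controls edge boundaries. We need to control whole neighborhoods, and we obtain this by building a suitable walk from the semidefinite solution.

Section 2 states the results and reduces the location problem to the recourse problem. Section 3 treats the recourse problem. Section 4 proves the lower bound.

## 2. Robust location transportation problem

There are $m$ sources and $n$ customers. Source $i$ has capacity $C_i>0$, fixed cost $f_i$ and unit stocking cost $d_i$. The transportation costs $\mu_{ij}$ are distances in a metric $\mu$ on sources and customers, where distinct points may be at distance zero. All data are nonnegative rationals, and the costs are scaled so that the distances are integers. For demands $\beta$ and stocks $y$, let

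$$\Phi(\beta,y)=\min\Big\{\sum_{i,j}\mu_{ij}t_{ij}:\ \sum_j t_{ij}\le y_i,\ \sum_i t_{ij}=\beta_j,\ t\ge0\Big\}.$$

This function is convex and subadditive, nondecreasing in $\beta$ and nonincreasing in $y$.

Customer $j$ has demand $\overline\beta_j+z_jh_j$, where $0\le z_j\le1$ and $\sum_jz_j\le\Gamma$, with $\Gamma\le n$ an integer. We write $h(S)=\sum_{j\in S}h_j$, and $h_S$ for the vector equal to $h$ on $S$ and to zero elsewhere. A *scenario* is a vector $\overline\beta+h_S$ with $|S|\le\Gamma$. By convexity, the worst transportation cost is

$$R(y)=\max_{|S|\le\Gamma}\Phi(\overline\beta+h_S,y).$$

With $c(r,y)=\sum_i(f_ir_i+d_iy_i)$, the robust problem is

$$T_{rob}(\Gamma)\quad\begin{cases}\min& c(r,y)+R(y)\\ \text{s.t.}&0\le y_i\le C_ir_i,\quad r_i\in\{0,1\},\quad i=1,\dots,m\\ &\sum_iy_i\ge B.\end{cases}$$

Here $B$ is any number at least as large as the total demand of every scenario; in [14] it is $\sum_j(\overline\beta_j+h_j)$. We assume feasibility and denote the optimum by opt. Capacities are *soft* if $r_i$ may be any nonnegative integer.

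Logarithms are natural, and we put

$$\alpha=(\log(\Gamma+16))^{3/4}\log\log(\Gamma+16).$$

Randomized algorithms succeed with high probability, and repetition makes the failure probability exponentially small. As is customary, we treat semidefinite programming and Gaussian sampling as exact.

**Theorem 1.** *For metric costs, a randomized polynomial algorithm finds $r\in\{0,1\}^m$ and $y\ge0$ with $\sum_iy_i\ge B$ and*

$$y_i\le O(1)\,C_ir_i,\qquad c(r,y)\le O(1)\,\mathrm{opt},\qquad R(y)\le O(\alpha)\,\mathrm{opt}.$$

**Corollary 1.** *For metric costs, there is a randomized polynomial $O(\alpha)$-approximation algorithm, violating no constraint, if $C_i\ge B$ for all $i$ or if the capacities are soft.*

**Proof.** In the first case, truncate each $y_i$ at $B$. This preserves $R(y)$ and the constraint on the total stock. In the second case, use the linearization of [17]: replace $C_i$ by $B$ and $d_i$ by $d_i+f_i/C_i$. For $y_i>0$, the quantity $f_i+f_iy_i/C_i$ lies between $f_i\lceil y_i/C_i\rceil$ and twice that value, so the first case applies at the loss of a factor 2. □

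The problem of [12] is the soft case with $C_i=1$, $d_i=0$, $\overline\beta=0$, $h_j=1$ and $B=\Gamma$.

Theorem 1 rests on the following result, proved in Section 3.

**Theorem 2.** *For metric costs, there are an absolute constant $\kappa\ge1$ and a randomized polynomial algorithm which, given $y\ge0$ with $\sum_iy_i\ge B$, finds a scenario $\beta$ with*

$$R(\kappa y)\le O(\alpha)\,\Phi(\beta,y).$$

### 2.1. A cutting plane algorithm for the location problem

Let $\Psi(\beta,r,y)$ be the value of the program defining $\Phi$ with the additional constraints $t_{ij}\le\beta_jr_i$. It equals $\Phi(\beta,y)$ when $r$ is binary and $y_i\le C_ir_i$. We first round a fractional first stage without looking at the demands, using filtering [19] and a primal-dual selection with reverse deletion [15].

**Proposition 1.** *Given $0\le r_i\le1$ and $0\le y_i\le C_ir_i$, one can compute in polynomial time a binary $r'$ and stocks $y'_i\le48C_ir'_i$ such that $c(r',y')\le240\,c(r,y)$ and*

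$$\Phi(\beta,y')\le68\,\Psi(\beta,r,y)\quad\text{for all }\beta\ge0.$$

**Proof.** Consider only sources with $y_i>0$. Let $U_i$ be $y_i/r_i$ rounded up to a power of two, and let $c_i=f_i+d_iU_i$. Then $U_i\le2C_i$ and $\sum_ic_ir_i\le2c(r,y)$.

*Choosing hubs.* A *request* is a triple $(j,\rho,U)$ for which the set $Q=\{i:\mu_{ij}\le\rho,\ U_i\ge U\}$ has $r(Q)\ge1/4$. Here $U$ is one of the $U_i$, and $\rho\in\{0,1,2,4,\dots\}$ is at most twice the largest distance.

Scan the requests by increasing $\rho$, breaking ties by decreasing $U$. Skip a request if a selected source with $U_i\ge U$ lies within $3\rho$ of $j$. Otherwise *activate* it: subtract from the residual costs in $Q$, initially the $c_i$, their minimum $\lambda_Q$, and select a source of $Q$ with residual cost zero. An active set contains no previously selected source. Two active sets with the same $\rho$ are disjoint, since otherwise the later request would have been skipped.

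Now scan the active sets in reverse order. Among the selected sources remaining in each set, keep only one, with largest $U_i$. Call the survivors *hubs*. Each hub satisfies $c_i=\sum_{Q\ni i}\lambda_Q$, and each active set contains at most one hub. Their total cost is therefore at most $\sum_Q\lambda_Q\le4\sum_ic_ir_i$.

Every request $(j,\rho,U)$ has a hub with $U_i\ge U$ within $7\rho$ of $j$. Indeed, after being scanned it had such a selected source within $3\rho$. This source can only be replaced in an active set of radius at most $\rho$, and subsequent replacements occur at strictly smaller radii. They move it by at most $2(\rho+\rho/2+\cdots)\le4\rho$ and do not decrease its $U$-value.

*Moving stocks.* Assign each source $i$ to a nearest hub $o$ with $U_o\ge U_i$, if there is one, and let $a_i$ be their distance. For each hub and each value $U$, sort the assigned sources with $U_i=U$ by increasing $a_i$. Cut the list into consecutive groups whose $r$-mass lies in $[1,2)$, except that the last may be lighter.

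Move the stock of the first group to the hub. Move the stock of each later group to a source of least $c_i$ in the preceding group. The stock of $i$ travels at most $2a_i$. Each group holds at most $2U$, so a source receives at most $4U_i$ as a hub and $2U_i$ otherwise. The sources chosen from groups have total cost at most $\sum_ic_ir_i$. Open all receiving sources and let $y'$ be four times the stock received. The capacity and cost bounds follow.

*Transportation.* Let $t$ attain $\Psi(\beta,r,y)$, assumed finite, and fix $j$ with $\beta_j>0$. Let $\rho$ be the least allowed radius within which $j$ receives at least $\beta_j/2$. Then $\rho\beta_j\le4\sum_i\mu_{ij}t_{ij}$. Let $U$ be the largest value such that the sources within $\rho$ having $U_i\ge U$ deliver at least $\beta_j/4$. Since $t_{ij}\le\beta_jr_i$, the triple $(j,\rho,U)$ is a request.

The sources within $\rho$ having $U_i\le U$ also deliver at least $\beta_j/4$, and each has $a_i\le8\rho$. Multiply their shipments by a factor at most 4 and redirect them to the new positions of the stock. This serves $j$ from distance at most $17\rho$, within the stocks $y'$. □

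We combine this rounding with the ellipsoid method, in the round-or-cut manner used in [1]. For a guess $G$ of the optimum, let $P_G$ be the polytope

$$0\le r_i\le1,\quad0\le y_i\le C_ir_i,\quad c(r,y)\le G,\quad\Psi(\beta,r,y)\le G\ \text{ for every scenario }\beta.$$

**Algorithm 1** (for a guess $G$).

- **Step 0.** Delete the sources with $f_i>G$. Fill the others by increasing $d_i+f_i/C_i$ until the total stock is $B$, obtaining a binary solution $(r^0,y^0)$. Give up if this is impossible or costs more than $2G$.
- **Step 1.** Let $(r,y)$ be the current point of the ellipsoid method for $P_G$. If it violates one of the first three families of constraints, use that cut and repeat.
- **Step 2.** Compute $(r',y')$ by Proposition 1. Apply Theorem 2 to $y'+y^0$, obtaining $\beta$.
- **Step 3.** If $\Psi(\beta,r,y)>G$, take a cut from a vertex or extreme ray of the dual program and go to Step 1. Otherwise return $(\max(r',r^0),\ \kappa(y'+y^0))$.

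**Proof of Theorem 1.** Suppose $G\ge\mathrm{opt}$. Step 0 deletes no source used by an optimal solution. It succeeds because it solves a linear relaxation of the first stage and rounds up at most one $r_i$. Also $P_G$ is nonempty. All cuts are valid and have polynomial encoding length, so the algorithm returns a solution after polynomially many iterations [16].

Any returned solution has first stage cost $O(G)$, exceeds the capacities by a factor at most $49\kappa$, and satisfies

$$R(\kappa(y'+y^0))\le O(\alpha)\,\Phi(\beta,y')\le O(\alpha)\,G.$$

Try $G=0$ and the polynomially many powers of two in the possible range of opt, and use the smallest successful guess. □

## 3. Approximation of the recourse problem

### 3.1. Reduction to a problem on graphs

Let $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large absolute constant, and put

$$\Delta=\lceil1500\,\ell^{3/4}\rceil,\qquad D=2\Delta\lceil\log\ell\rceil,\qquad\kappa_1=10^6.$$

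For a vertex set $T$ of a graph, $T^t$ denotes the set of vertices at most $t$ edges away from $T$, including $T$ itself. The central result of the paper is the following.

**Theorem 3.** *Let $1\le W\le e^{\ell/2}$ and $Y>0$, and let a graph have vertex weights $h_x\in[1,W]$ and $y_x\ge0$. Suppose that some set $S$ satisfies $h(S)\ge W$ and $y(S^D)\le Y$. Then a randomized algorithm, polynomial in the input size and $e^\ell$, finds a nonempty set $T$ with*

$$y(T^1)\le\kappa_1Y\min\{1,h(T)/W\}.\tag{1}$$

Before proving it, we deduce Theorem 2. Take $\ell=\max\{\ell_0,2\log(\Gamma+1)\}$ and $A=2D+1$, so that $A=O(\alpha)$. Let $N_H(S)$ be the set of sources within distance $H$ of the customer set $S$.

**Proposition 2.** *Let $1\le k\le\Gamma$ be an integer and $V,H>0$. Suppose that some $S$ has $|S|\le k$, $h(S)\ge V$ and $y(N_H(S))\le V/(16\kappa_1)$. Then one can find in randomized polynomial time a set $T$ with*

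$$|T|\le k,\qquad h(T)\ge V/4,\qquad y(N_{H/A}(T))\le V/8.$$

**Proof.** Discard the customers with $h_j<V/(2k)$. This removes at most $V/2$ from $S$. Put $a=H/A$, start with $T=\emptyset$, and repeat the following while $h(T)<V/4$.

Form a graph on the remaining customers outside $T$, joining two of them if their distance is at most $2a$. Give $j$ the weight $\min\{k,4kh_j/V\}$. For every source within $a$ of some vertex, attach its stock to one such vertex. The remaining part of $S$ has weight at least $k$, and all stock attached within $D$ edges of it comes from $N_H(S)$.

Apply Theorem 3 with $W=k$ and $Y=V/(16\kappa_1)$, obtaining $T'$. Every source of $N_a(T')$ is attached to $(T')^1$, so

$$y(N_a(T'))\le\frac V{16}\min\{1,4h(T')/V\}.$$

Add $T'$ to $T$. These bounds sum to at most $V/16$ before the last iteration, which adds at most $V/16$. Finally, replace $T$ by a minimal subset of weight at least $V/4$. It has at most $\lceil k/2\rceil$ elements. □

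**Proof of Theorem 2.** Put $\kappa_2=256\kappa_1$ and $\kappa=\kappa_2+1$. If $S^*$ attains $R(\kappa y)$, subadditivity gives

$$R(\kappa y)\le\Phi(\overline\beta,y)+\Phi(h_{S^*},\kappa_2y).$$

The last program has an integer optimal dual solution, with source prices $u_i\ge0$. Since the stock covers the demand, all prices can be shifted so that $\min_iu_i=0$. The function $\varphi(x)=\min_i(u_i+\mu(x,i))$ is then 1-Lipschitz, takes integer values between zero and the largest distance, and satisfies

$$\Phi(h_{S^*},\kappa_2y)\le\sum_{j\in S^*}h_j\varphi(j)-\kappa_2\sum_iy_i\varphi(i).\tag{2}$$

For $H\in\{1/2,1,2,\dots\}$, let $S_H=\{j\in S^*:2H\le\varphi(j)<4H\}$. On $N_H(S_H)$ we have $\varphi\ge H$. Moreover $\sum_{H\le\varphi(i)}H\le2\varphi(i)$. Thus (2) is at most

$$\sum_HH\Big(4h(S_H)-\frac{\kappa_2}2\,y(N_H(S_H))\Big).$$

For each positive term, let $V_H$ be $h(S_H)$ rounded down to a power of two. Then $S_H$ satisfies the hypothesis of Proposition 2 with $V=V_H$ and $k=|S_H|$. Summing over these terms only,

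$$\Phi(h_{S^*},\kappa_2y)\le8\sum_HHV_H,\qquad\sum_H|S_H|\le\Gamma.$$

Run Proposition 2 on the polynomially many possible triples $(H,V,k)$, and record those for which its conclusion is achieved. By dynamic programming, choose at most one recorded triple for each $H$, with $\sum k\le\Gamma$, maximizing $\sum HV$. Let $S$ be the union of the corresponding sets.

For a chosen triple and every $t\in(H/(2A),H/A]$, any plan serving $h_S$ from $y$ ships at least $V/8$ over a distance greater than $t$. These intervals are disjoint, so integration gives $\Phi(h_S,y)\ge\sum HV/(16A)$. Consequently

$$R(\kappa y)\le(128A+1)\,\Phi(\overline\beta+h_S,y).\qquad□$$

### 3.2. A semidefinite relaxation

We now prove Theorem 3. Put $K=e^{\ell^{1/4}}W$, so that $4K\le e^\ell$. Condition (1) can be checked directly. The algorithm may therefore try every case and every parameter value below.

Suppose first that $h(S^{D/2})\ge K$. Choose $Z\subseteq S^{D/2}$ with $K\le h(Z)\le e^\ell$. Repeatedly pick $x\in Z$ and take the least even $t\ge0$ such that

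$$h(Z\cap\{x\}^{t+2})\le e^{\ell^{1/4}}h(Z\cap\{x\}^t).$$

Keep $Z\cap\{x\}^t$ as a piece, and delete $\{x\}^{t+2}$ from $Z$. Since $h_x\ge1$, we have $t\le2\ell^{3/4}\le D/2-1$. The pieces have total weight at least $W$, and their 1-neighborhoods are disjoint subsets of $S^D$. One piece $T$ therefore has $y(T^1)/h(T)\le Y/W$.

For each vertex $x$, minimize this ratio over the nonempty subsets of $\{x\}^{D/2-1}$. This is a standard sequence of minimum cut computations. For the center of the good piece, the minimizer also has $T^1\subseteq S^D$, so it satisfies (1).

From now on, assume $h(S^{D/2})<K$.

**Proposition 3.** *For some integer $1\le L\le\ell^{1/4}$, with $\varepsilon=L/(32\ell^{3/4})$, one can compute a nonempty set $X$ and unit vectors $(u_x)_{x\in X^1}$ such that:*

1. *$y(X^1)\le12e^{6-3L}(Y/W)\,h(X)$;*
2. *$\|u_x-u_{x'}\|\le\varepsilon/2$ whenever $x\in X$ and $x'$ is adjacent to $x$;*
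3. *for all $x\in X^1$,*
$$\sum_{x'\in X^1}h_{x'}\langle u_x,u_{x'}\rangle^2\le K,\qquad\sum_{x'\in X^1}y_{x'}\langle u_x,u_{x'}\rangle^2\le Y.$$

**Proof.** For $t\le D/2$, the quantity $\psi(t)=3+\log(h(S^t)/W)$ lies in $[3,3+\ell^{1/4}]$. Since $3(4/3)^{\log\ell}>3+\ell^{1/4}$, some $t\le D/2-\Delta$ has $\psi(t+\Delta)\le\frac43\psi(t)$. With $Z=S^t$ and $L=\lceil\psi(t)/3\rceil$, this gives

$$h(Z^\Delta)\le e^Lh(Z),\qquad h(Z)\ge e^{3L-6}W.\tag{3}$$

Put $\lambda=3e^{6-3L}Y/W$, and consider the following system in vectors $v_x$:

$$(SDP)\quad\begin{cases}\sum_xh_x\|v_x\|^2=1,\qquad\sum_xy_x\|v_x\|^2\le\lambda\\[2pt] \sum_xh_x\max_{x'\in\{x\}^1}\|v_x-v_{x'}\|^2\le\varepsilon^2/32\\[2pt] \sum_{x'}h_{x'}\langle v_x,v_{x'}\rangle^2/\|v_{x'}\|^2\le K\|v_x\|^2&\text{for all }x\\[2pt] \sum_{x'}y_{x'}\langle v_x,v_{x'}\rangle^2/\|v_{x'}\|^2\le Y\|v_x\|^2&\text{for all }x.\end{cases}$$

Here $0/0=0$. Each quotient is a square divided by a linear function of the Gram matrix, so this is a semidefinite program. Its second line is the vertex Rayleigh quotient used in [20].

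To prove feasibility, let

$$\varphi(x)=\max\{0,e^{-L\,\mathrm{dist}(x,Z)/\Delta}-e^{-L}\},\qquad M=\sum_xh_x\varphi(x)^2.$$

Then $M\ge(1-e^{-1})^2h(Z)\ge h(Z)/3$. Take the one-dimensional vectors $v_x=\varphi(x)/\sqrt M$. Since $\varphi\le1$ and its support lies in $S^{D/2}$, the first line follows from (3), and the last two lines hold as well.

For $x\in Z^\Delta$ and a neighbor $x'$, we have

$$|\varphi(x)-\varphi(x')|\le e\,(L/\Delta)(\varphi(x)+e^{-L}).$$

For $x\notin Z^\Delta$, both values vanish. By (3), the left side of the second line is at most

$$2e^2(L/\Delta)^2\big(1+e^{-2L}h(Z^\Delta)/M\big)\le60(L/\Delta)^2\le\varepsilon^2/32.$$

Now take any solution of $(SDP)$, and set $u_x=v_x/\|v_x\|$ when $v_x\ne0$. Let $X_0$ consist of the vertices with $v_x\ne0$ and $\|v_x-v_{x'}\|\le\varepsilon\|v_x\|/4$ for all neighbors $x'$. The second line gives $\sum_{x\in X_0}h_x\|v_x\|^2\ge1/2$. A neighbor $x'$ of $x\in X_0$ has $\|v_{x'}\|^2\ge\|v_x\|^2/2$ and $\|u_x-u_{x'}\|\le\varepsilon/2$.

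For $X_\theta=\{x\in X_0:\|v_x\|^2>\theta\}$, it follows that

$$\int_0^\infty h(X_\theta)\,d\theta\ge\frac12,\qquad\int_0^\infty y(X_\theta^1)\,d\theta\le2\lambda.$$

Some nonempty $X=X_\theta$ thus has $y(X^1)\le4\lambda h(X)$, which is property 1. Property 3 follows from the last two lines of $(SDP)$. □

### 3.3. Localization by a random walk

The set $X$ has a good ratio, but it may be far too large. The next proposition concerns only the vectors, and reduces the weight to within a factor $2e^{\sqrt\ell}$ of $K$.

Its walk adds Gaussian noise and then resamples the starting point from a posterior distribution. Such steps appear in sampling algorithms [18], and the smoothing effect that we use is familiar from [10].

**Proposition 4.** *Let $X$ be a nonempty finite set with weights $h_x\ge1$ and unit vectors $u_x$. Assume $\sum_{x'}h_{x'}\langle u_x,u_{x'}\rangle^2\le K\le e^\ell/4$ for all $x$. Let $1\le L\le\ell^{1/4}$ and $\varepsilon=L/(32\ell^{3/4})$. In randomized time polynomial in $|X|$ and $e^\ell$, one can find a nonempty $T\subseteq X$ such that*

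$$h(T)\le2e^{\sqrt\ell}K,\qquad h(T^+)\le6e^{2L}h(T),$$

*where $T^+=\{x'\in X:\|u_x-u_{x'}\|\le\varepsilon\text{ for some }x\in T\}$.*

**Proof.** Let $\mathcal B(x)=\{x':\|u_x-u_{x'}\|\le1\}$. Its members have inner product at least $1/2$ with $u_x$, so $|\mathcal B(x)|\le h(\mathcal B(x))\le e^\ell$. Put

$$\sigma=\varepsilon/\sqrt L,\qquad s=8\sigma\sqrt\ell.$$

Thus $s^2=L/(16\sqrt\ell)$ and $s\le1/4$.

*The walk.* Let $\gamma_x$ be the Gaussian density with mean $u_x$ and covariance $\sigma^2I$. Call a point $z$ *typical for $x$* if

$$|\langle z-u_x,u_x-u_{x'}\rangle|\le4\sigma\sqrt\ell\,\|u_x-u_{x'}\|\quad\text{for all }x'\in\mathcal B(x).$$

Suppose $z$ is typical for both $x$ and $x'\in\mathcal B(x)$. Adding the two corresponding inequalities gives $\|u_x-u_{x'}\|\le s$. Hence, among the elements for which $z$ is typical, being at distance at most 1 is an equivalence relation. Its classes have diameter at most $s$.

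From $x$, draw $z$ with density $\gamma_x$. If $z$ is not typical for $x$, stay at $x$. Otherwise move to an element $x'$ of the class of $x$, with probability proportional to $h_{x'}\gamma_{x'}(z)$. The transition matrix $P$ has steps of length at most $s$. It is reversible, because for $x\ne x'$,

$$h_xP(x,x')=\int\frac{h_x\gamma_x(z)\,h_{x'}\gamma_{x'}(z)}{\sum_{x''\text{ in their class}}h_{x''}\gamma_{x''}(z)}\,dz,$$

where the integral is over the $z$ for which $x$ and $x'$ share a class.

By simulation, estimate these symmetric quantities from below, by nonnegative symmetric values, with error at most $e^{-4\ell}/2$. Put the missing probability on the diagonal. This produces a reversible stochastic matrix $\widetilde P$, also with steps of length at most $s$. Each of its rows differs from that of $P$ by at most $e^{-3\ell}$ in $\ell_1$-norm.

*Smoothing.* Write $\|p\|_h^2=\sum_xh_xp(x)^2$. We claim that every function $p\ge0$ satisfies

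$$\sum_{x'}h_{x'}\max_{x:\,\|u_x-u_{x'}\|\le\varepsilon}(\widetilde Pp)(x)^2\le3e^L\|p\|_h^2.\tag{4}$$

Fix $x,x'$ at distance at most $\varepsilon\le\sigma\sqrt\ell$. Let $E$ be the set of $z$ typical for both. A Gaussian tail bound and a union bound give

$$\gamma_x(E^c)\le4e^\ell e^{-9\ell/2}\le e^{-3\ell}.$$

For $z\in E$, the two elements share a class. Let $\bar p(z)$ be the mean of $p$ under the resampling distribution on this class. The Cauchy–Schwarz and Jensen inequalities give

$$\int_E\bar p\,\gamma_x\le\Big(\int\frac{\gamma_x^2}{\gamma_{x'}}\Big)^{1/2}\Big(\int_E\bar p^{\,2}\gamma_{x'}\Big)^{1/2}\le e^{L/2}\sqrt{P(p^2)(x')},$$

since $\int\gamma_x^2/\gamma_{x'}=\exp(\|u_x-u_{x'}\|^2/\sigma^2)\le e^L$. Every step from $x$ ends in $\mathcal B(x')$, so

$$(\widetilde Pp)(x)\le e^{L/2}\sqrt{P(p^2)(x')}+2e^{-3\ell}\max_{\mathcal B(x')}p.$$

Square this inequality and sum over $x'$. Reversibility gives $\sum_{x'}h_{x'}P(p^2)(x')=\|p\|_h^2$. Also $\sum_{x'}h_{x'}\max_{\mathcal B(x')}p^2\le e^\ell\|p\|_h^2$. This proves (4).

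*The walk spreads slowly.* Let $\tau=2\lceil\ell/L\rceil\le4\ell/L$. Consider the stationary walk $x_0,x_1,\dots$ of $\widetilde P$. Applying the spectral theorem to the function $x\mapsto u_x\otimes u_x$ gives a probability measure on $[-1,1]$ whose $t$-th moment is $\mathbb E\langle u_{x_0},u_{x_t}\rangle^2$. Its first moment is at least $1-s^2$. Since $\tau$ is even, Jensen's inequality yields

$$\mathbb E\langle u_{x_0},u_{x_\tau}\rangle^2\ge(1-s^2)^\tau\ge e^{-\sqrt\ell/2}.$$

Choose a starting point $x$ for which the conditional expectation is at least this large. Let $p_t(x')=\widetilde P^t(x,x')/h_{x'}$. Then $p_{t+1}=\widetilde Pp_t$, $\sum_{x'}h_{x'}p_t(x')=1$, and the norms $\|p_t\|_h$ are nonincreasing. By Cauchy–Schwarz,

$$e^{-\sqrt\ell/2}\le\sum_{x'}h_{x'}p_\tau(x')\langle u_x,u_{x'}\rangle^2\le\sqrt K\,\|p_\tau\|_h.$$

Thus $\|p_\tau\|_h^2\ge e^{-\sqrt\ell}/K\ge e^{-2\ell}$, whereas $\|p_0\|_h^2\le1$. As $\tau\ge2\ell/L$, some $t<\tau$ satisfies

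$$q:=\|p_{t+1}\|_h^2\ge e^{-L}\|p_t\|_h^2,\qquad q\ge e^{-\sqrt\ell}/K.$$

*Choosing a level set.* Let $T_\theta=\{x':p_{t+1}(x')^2>\theta\}$. Applying (4) to $p_t$ gives

$$\int_0^\infty h(T_\theta^+)\,d\theta\le3e^{2L}q.$$

On the other hand, $\min\{p_{t+1}^2,q^2/4\}\le(q/2)p_{t+1}$, so

$$\int_{q^2/4}^\infty h(T_\theta)\,d\theta\ge q/2.$$

Some nonempty $T=T_\theta$ with $\theta\ge q^2/4$ therefore has $h(T^+)\le6e^{2L}h(T)$. On this set $p_{t+1}>q/2$, so $h(T)\le2/q\le2e^{\sqrt\ell}K$. □

### 3.4. Rounding by a Gaussian threshold

It remains to remove the factor $e^{O(\sqrt\ell)}$ from the size. This step follows the rounding scheme of [9,6].

**Proof of Theorem 3.** Take $X$ and the vectors of Proposition 3. Apply Proposition 4, keep $T$, delete $T^+$, and repeat until nothing remains. The hypothesis of Proposition 4 is preserved under deletion.

The kept sets have total weight at least $h(X)/(6e^{2L})$. Vectors in different kept sets are more than $\varepsilon$ apart. By property 2, the 1-neighborhoods of these sets in the graph are disjoint. Property 1 then shows that one of them, which we call $T$, satisfies

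$$y(T^1)\le72e^{6-L}\frac YW\,h(T)\le e^{2\sqrt\ell}\,Y.\tag{5}$$

The second inequality uses $h(T)\le2e^{\sqrt\ell+\ell^{1/4}}W$.

Let $g$ be a standard Gaussian vector, and let $\Pi$ be the upper tail function of a standard Gaussian variable. Put

$$\theta=4\ell^{1/4},\qquad\delta=2\varepsilon\sqrt\ell=\frac L{16\ell^{1/4}}\le1,\qquad T_g=\{x\in T:\langle g,u_x\rangle\ge\theta\}.$$

Note that $\Pi(\theta)=\exp(-8\sqrt\ell-O(\log\ell))$.

Fix $x'\in T^1$. By properties 2 and 3, the set $T\cap\{x'\}^1$ has at most $e^\ell$ elements, whose vectors are within $\varepsilon/2$ of $u_{x'}$. Outside an event of probability at most $e^\ell e^{-8\ell}$, we therefore have

$$x'\in T_g^1\ \Longrightarrow\ \langle g,u_{x'}\rangle\ge\theta-\delta.\tag{6}$$

The standard bound $-\Pi'(t)/\Pi(t)\le t+1$ for $t\ge0$ gives $\Pi(\theta-\delta)\le e^{(\theta+1)\delta}\Pi(\theta)\le e^L\Pi(\theta)$. Hence $\Pr[x'\in T_g^1]\le2e^L\Pi(\theta)$, and (5) yields

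$$\mathbb E\,y(T_g^1)\le144e^6\frac YW\,\Pi(\theta)\,h(T).\tag{7}$$

Next fix $x\in T$. By property 3, the vertices $x'$ with $\langle u_x,u_{x'}\rangle>1/2$ carry stock at most $4Y$. For any other $x'\in T^1$ we have $\|u_x+u_{x'}\|^2\le3$. Using (6), for $\ell\ge\ell_0$,

$$\Pr[x\in T_g,\ x'\in T_g^1]\le e^{-(2\theta-1)^2/6}+e^{-7\ell}\le\tfrac12e^{-2\sqrt\ell}\,\Pi(\theta).$$

By (5), conditionally on $x\in T_g$, these other vertices contribute expected stock at most $Y/2$ to $T_g^1$. Markov's inequality gives

$$\Pr[y(T_g^1)\le5Y\mid x\in T_g]\ge\tfrac12.\tag{8}$$

Finally, consider

$$\xi=h(T_g)\,\mathbf 1[y(T_g^1)\le5Y]-\frac W{576e^6Y}\,y(T_g^1).$$

By (7) and (8), $\mathbb E\xi\ge\Pi(\theta)h(T)/4$. Since $\xi\le h(T)$, it is positive with probability at least $\Pi(\theta)/4\ge e^{-\ell}$. In that event $T_g$ is nonempty and satisfies (1), because $576e^6<\kappa_1$. Repeating the draw completes the proof. □

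**Remark 1.** The exponent $3/4$ balances the two steps. For constant $L$ and radius $\varepsilon$, the walk leaves an excess size $\exp(O(\varepsilon^2\ell^2))$. Removing it requires a threshold of order $\varepsilon\ell$. The resulting loss in the ratio is $\exp(O(\varepsilon^2\ell^{3/2}))$, which is bounded for $\varepsilon=\ell^{-3/4}$.

## 4. Limits of approximation

We use the following consequence of the Small-Set Expansion Hypothesis, due to Raghavendra, Steurer and Tulsiani [23, Theorem 3.5]. Let $(a,a')$ be a random edge of a weighted graph, and let $\pi$ be the distribution of an endpoint. For all $\eta,M>0$ and all sufficiently large constants $q$, it is NP-hard to distinguish these cases:

- **Yes:** there are disjoint sets $S_1,\dots,S_q$ with $\pi(S_l)=1/q$ and $\Pr[a\in S_l,a'\notin S_l]\le\eta/q$.
- **No:** every $S$ with $\pi(S)\le M/q$ has $\Pr[a,a'\in S]\le\eta/q$.

In [23], the last probability is bounded by an arbitrarily small additive term plus the Gaussian noise stability at a fixed correlation below 1. The form above follows because this stability is $o(\pi(S))$ as $\pi(S)\to0$.

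**Theorem 4.** *Under the Small-Set Expansion Hypothesis, it is NP-hard to find a solution of the metric problem within any constant factor of the optimum. This holds with $\overline\beta=0$, $h_j=1$, $B=\Gamma$, no fixed costs and non-binding capacities, for both real and integer stocks.*

**Proof.** Fix a large perfect square $p$. The constants $b,\zeta,\eta$ are chosen below, with $M=2p/\zeta$ and $q>p$.

Take the infinite $b$-regular tree, properly edge-colored with $b$ colors. Label its nodes by vertices of the given graph: draw the root label from $\pi$, and draw each child's label by an independent random walk step. By reversibility, the law does not depend on the choice of root.

The *view* of a node is the labeling within distance $p$ of it, indexed by color sequences. Views form a set $\mathcal X$ of polynomial size, with distribution $\nu$. Join two views if they occur at neighboring nodes in some labeling. Let $\mu$ be the resulting path metric, truncated at $p$.

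At each view $x$, place a source of unit cost $\sqrt p/q$ and potential demand $\nu(x)$. For now, a scenario is any part of this demand of total mass at most $1/q$, and $B=1/q$.

*Yes case.* Let $\varphi_l(x)$ be the least depth in $x$ of a label outside $S_l$, or $p$ if there is none. These functions are 1-Lipschitz and have disjoint supports. If $\eta\le b^{-p-1}/2$, the views with all labels in $S_l$ have mass between $1/(2q)$ and $1/q$.

If the total stock is at most $1/4$, some support contains stock at most $1/(4q)$. Weak duality with $\varphi_l$ then gives a scenario of cost at least $p/(4q)$. In contrast, the stock $\nu$ has total cost $\sqrt p/q$.

*No case.* We show that the stock $\nu/p$ has total cost at most $3/q$. Its first stage costs at most $1/q$. For any scenario, take an integer 1-Lipschitz function $\varphi$ with values in $[0,p]$ as in (2), and let $E_t=\{\varphi\ge t\}$. The transportation cost is at most

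$$\sum_{t=1}^p\big(\min\{\nu(E_t),1/q\}-\nu(E_t)/p\big).$$

Terms with $\nu(E_t)\ge p/q$ are nonpositive. Those with $\nu(E_t)<1/(pq)$ sum to at most $1/q$. It suffices to show that there is at most one other term.

Otherwise, some $t$ has $\nu(E_{t+1})\ge1/(pq)$ and $\nu(E_t)<p/q$. On functions of the labeled tree, let $\mathsf Q$ be the self-adjoint operator that averages over moving the root to a neighbor. Let $\chi$ indicate that the root view lies in $E_t$. Since $\mathsf Q\chi=1$ whenever that view lies in $E_{t+1}$, we have $\|\mathsf Q\chi\|^2\ge\|\chi\|^2/p^2$. Jensen's inequality for the spectral measure gives

$$\langle\chi,\mathsf Q^{2p+2}\chi\rangle\ge p^{-2p-3}/q.\tag{9}$$

A walk of $2p+2$ steps in the tree backtracks with probability at most $(2p+2)/b$. Such walks contribute at most $(2p+2)p/(bq)$ to the left side of (9).

For any other walk, some edge separates the two end views. Given its labels $(a,a')$, the views are independent. They lie in $E_t$ with probabilities $w(a)$ and $w'(a')$, where $w$ and $w'$ have mean less than $p/q$. The set where either function exceeds $\zeta$ has measure at most $M/q$. Therefore

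$$\mathbb E[w(a)w'(a')]\le(2\zeta p+\eta)/q.$$

Choosing $b$ large and then $\zeta,\eta$ small contradicts (9).

*Conclusion.* In the No case, any total stock above $1/4$ costs at least $\sqrt p/(4q)$. A solution within a factor less than $\sqrt p/12$ of the optimum thus has total stock above $1/4$ exactly in the Yes case.

To obtain unit demands, place $\lfloor\Lambda\nu(x)\rfloor$ customers at $x$ and take $\Gamma=B=\lceil\Lambda/q\rceil$. After division by $\Lambda$, this rounding, and the rounding up of stocks, change the bounds by $O(p|\mathcal X|/\Lambda)$. A sufficiently large constant multiple of $|\mathcal X|$ therefore suffices for $\Lambda$. Since $p$ is arbitrary, the theorem follows. □

## 5. Conclusion

With metric costs and soft or non-binding capacities, the 2-stage robust location transportation problem has a randomized $O((\log\Gamma)^{3/4}\log\log\Gamma)$-approximation. Under the Small-Set Expansion Hypothesis, it has no constant approximation. The improvement comes from the recourse problem, where a random walk and a Gaussian threshold together do better than the usual analysis of either step.

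The result is asymptotic, and its constants are too large for it to replace exact methods in computation. For hard capacities we have proved only a bicriteria guarantee, since the rounding needs a constant factor of additional stock. We do not know whether the same ratio is possible without this factor, or whether the exponent $3/4$ can be lowered.
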